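# State-Dependent Sweeping Processes without Symmetry: Decay Rates and Loss of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sweeping process with moving set $C+v(x)$ in a Hilbert space, where $v$ is $l$-Lipschitz with $l<1$ and the force is constant or, more generally, derives from a convex potential. We prove that the energy tends to its minimum at the rate $O(t^{-\sqrt{1-l^2}})$, and that the exponent cannot be raised above $\sqrt{(1-l^2)/(1-l^2/2)}$. For linear $v$ in infinite dimension, we determine how much of the theory of gradient flows survives. Trajectories are always bounded, or always weakly convergent, if and only if $v$ is symmetric. The rate $O(t^{-\kappa})$ always holds for every $\kappa<1$ if and only if $v-v^*$ is compact. In particular, an arbitrarily small skew perturbation of rank two destroys Bruck's convergence theorem, even for smooth convex functions.

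## 1 Introduction

Moreau's sweeping process [11] models a point dragged by a moving convex set in a real Hilbert space $H$. If the set is translated by the state and a force acts on the point, one obtains the state-dependent process (see [8])
$$\dot x(t)\in-f(x(t))-\mathrm N_{C+v(x(t))}(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0.\tag{1}$$
Here $C$ is closed and convex and $v$ is $l$-Lipschitz. The equilibria are the solutions of the quasi-variational inequality
$$0\in f(x^*)+\mathrm N_{C+v(x^*)}(x^*).\tag{2}$$

Adly, Cojocaru and Le [1, Theorem 3] proved exponential convergence for (1) when the pair $(f,\mathrm{Id}-v)$ is strongly monotone and $v$ is a symmetric linear contraction. Strong monotonicity excludes the simplest force, a constant one, while symmetry enters their proof through the choice of a Lyapunov function. This suggests a question: *does a point subject to a constant force come to rest, and does the symmetry of $v$ matter?*

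We consider all forces $f=\nabla\phi\circ(\mathrm{Id}-v)$ with $\phi$ convex. For these, the energy gap
$$E(t)=\phi\big(x(t)-v(x(t))\big)-\min_C\phi$$
is nonincreasing for every contraction $v$. If $v$ is linear and symmetric, (1) is a subgradient flow in an equivalent inner product. Then $E(t)=O(1/t)$, and trajectories converge weakly by Bruck's theorem [5], though not always strongly [4]. If $v$ is a gradient, a Bregman distance still gives boundedness and the rate $O(1/t)$, as in [2]. In finite dimension, bounded trajectories are known to have finite length for quasi-convex gradient flows [9] and for tame sweeping processes [6]. We know of no earlier work that gives a decay rate for (1) without symmetry, strong monotonicity or boundedness, or that decides whether Bruck's theorem needs symmetry.

Our first result is that $E(t)=O(t^{-\sqrt{1-l^2}})$ for every contraction, linear or not. For a linear contraction on an infinite-dimensional space, we then show that there are exactly three regimes.

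1. If $v=v^*$, all trajectories converge weakly, as recalled above.
2. If $v-v^*$ is compact and nonzero, then $E(t)=O(t^{-\kappa})$ for every $\kappa<1$. Nevertheless, a trajectory can escape to infinity or oscillate forever in a compact set.
3. If $v-v^*$ is not compact, trajectories can escape at a polynomial rate. The worst-case decay exponent of $E$ lies between $(1+\beta^2)^{-1/2}$ and $(1+\beta^2/2)^{-1/2}$, where $\beta>0$ is the essential norm of the normalized skew part of $v$.

Every counterexample has an equilibrium. Each can be realized with a constant force, and also with $C=H$, in which case (1) is a Lipschitz ordinary differential equation.

Section 2 collects the notation and background. Section 3 proves the decay estimates, and Section 4 constructs the counterexamples. An application and some examples follow in Sections 5 and 6, and Section 7 states what remains open.

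## 2 Notation and Mathematical Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, and $\mathrm N_C$ for the normal cone of convex analysis. The notation $F\asymp G$ means that $F/G$ lies between two positive constants.

A *trajectory* is a locally absolutely continuous solution of (1) on $[0,\infty)$. No existence or uniqueness theorem is needed: the estimates hold for every trajectory, and the counterexamples are constructed directly. We use two known results.

**Theorem 1** (Bruck [5]). *Let $\Psi$ be a proper lower semicontinuous convex function on a Hilbert space that attains its minimum. Every solution of $\dot x\in-\partial\Psi(x)$ on $[0,\infty)$ converges weakly to a minimizer.*

**Theorem 2** (Azagra–Mudarra [3]). *Let $D\subset H$, $g:D\to\mathbb R$ and $G:D\to H$. Suppose that for some $\varepsilon>0$,
$$g(y')-g(y)-\langle G(y),y'-y\rangle\ge\varepsilon\|G(y')-G(y)\|^2\qquad\forall y,y'\in D.$$
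Then there is a convex function $\phi:H\to\mathbb R$ with Lipschitz gradient such that $\phi=g$ and $\nabla\phi=G$ on $D$.*

When $v$ is linear with $\|v\|<1$, we put
$$W=\mathrm{Id}-v,\qquad S=\tfrac12(W+W^*),\qquad B=\tfrac12S^{-1}(W-W^*).$$
Then $(\xi|\eta)=\langle\xi,S\eta\rangle$ is an equivalent inner product, for which $B$ is skew-symmetric. We denote the corresponding vector and operator norms by $|\cdot|$. Orthogonality always refers to this inner product. The bilinear form
$$a(\xi,\eta):=\langle\xi,W\eta\rangle=(\xi|\eta)+(\xi|B\eta)$$
satisfies $a(\xi,\xi)=|\xi|^2$ and $|a(\xi,\eta)|\le A|\xi||\eta|$, where $A:=1+|B|$.

**Definition 1.** The number $\beta(v)$ is the essential norm of $B$, that is, its distance to the compact operators. Equivalently, it is the infimum of $|B(\mathrm{Id}-\pi)|$ over all orthogonal projections $\pi$ of finite rank.

Thus $\beta(v)=0$ if and only if $v-v^*$ is compact.

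We will construct curves in model spaces. For a complex Hilbert space $\mathcal K$, with inner product antilinear in the first variable, let $\mathcal K_\beta$ be the underlying real space with the form $\operatorname{Re}[(1-i\beta)\langle\xi,\eta\rangle_{\mathcal K}]$. A real Hilbert space carries its inner product as its form, and a direct sum carries the sum of the forms. Such a space *embeds* if some real-linear map into $H$ carries its form to $a$.

**Lemma 3.** *Let $\dim H=\infty$, and let $v$ be linear with $\|v\|<1$.*

*(i) If $v\ne v^*$, then $\mathbb C_\beta\oplus L^2(0,\infty)\oplus\mathbb R\oplus\mathbb R$ embeds for some $\beta>0$.*

*(ii) If $0<\beta<\beta(v)$ and $\mathcal K$ is separable, then $\mathcal K_\beta\oplus\mathbb R$ embeds.*

*Proof.* For a finite-dimensional subspace $F$, the space $F^a=(F+BF)^\perp$ has finite codimension, and $a$ vanishes on $F\times F^a$ and on $F^a\times F$.

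(i) Choose a unit vector $e_2$ with $\beta:=|Be_2|>0$, and put $e_1=Be_2/\beta$. The pair is orthonormal, and $1\mapsto e_1$, $i\mapsto e_2$ embeds $\mathbb C_\beta$. Choose unit vectors $e_{n+1}\in\operatorname{span}(e_1,\dots,e_n)^a$ for $n\ge2$. They span the real summands.

(ii) Let $\pi$ be the orthogonal projection onto $F+BF$. The operator $(\mathrm{Id}-\pi)B(\mathrm{Id}-\pi)$ is a finite-rank perturbation of $B$, so its norm exceeds $\beta$. Hence some unit vector $e'\in F^a$ has $|(\mathrm{Id}-\pi)Be'|>\beta$. Since $(\mathrm{Id}-\pi)Be'\perp e'$, there is a unit vector $e\in F^a$ with $e\perp e'$ and $(e|Be')=\beta$. Thus every $F^a$ contains a copy of $\mathbb C_\beta$. Start with a line $F$ and add such copies inductively. ∎

## 3 Asymptotic Behavior of the Energy

We work under the following assumptions.

**Assumption 1:** $C\subset H$ is nonempty, closed and convex, and $v:H\to H$ is $l$-Lipschitz with $0<l<1$.

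**Assumption 2:** $f=\nabla\phi\circ(\mathrm{Id}-v)$, where $\phi:H\to\mathbb R$ is convex with Lipschitz gradient.

**Assumption 3:** Problem (2) has a solution.

**Remark 1.** The pair $(f,\mathrm{Id}-v)$ is then monotone in the sense of [1]: the increments of the two maps have a nonnegative inner product. Constant forces correspond to linear $\phi$. A point $x^*$ solves (2) if and only if $y^*=x^*-v(x^*)$ minimizes $\phi$ on $C$.

Along a trajectory we write $y=x-v(x)$ and $E_0=E(0)$.

**Lemma 4.** *Let Assumptions 1, 2, 3 hold. For almost every $t$ and every equilibrium $x^*$,
$$-\dot E=\langle\dot x,\dot y\rangle\ge(1-l)\|\dot x\|^2,\qquad E\le\langle\dot x,y^*-y\rangle.\tag{3}$$*

*Proof.* Fix $t>0$ at which $x$ and $y$ are differentiable and (1) holds. Then $n:=-\dot x(t)-\nabla\phi(y(t))$ belongs to $\mathrm N_C(y(t))$. The function $\langle n,y(\cdot)\rangle$ has a maximum at $t$, so $\langle n,\dot y(t)\rangle=0$. This gives the equality, and $\|\dot y-\dot x\|\le l\|\dot x\|$ gives the first inequality. By convexity,
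$$E\le\langle\nabla\phi(y),y-y^*\rangle\le\langle\nabla\phi(y)+n,y-y^*\rangle.\qquad∎$$

Once $E$ vanishes, the trajectory is constant. In the proofs of this section we therefore assume $E_0>0$ and work on the interval where $E>0$. There $\dot x\neq0$ almost everywhere, by (3).

The distance to $x^*$ need not decrease, so we will bound it by a negative power of the energy. DeVore and Temlyakov [13] use a similar product of a growing and a decaying quantity to analyze greedy algorithms.

**Lemma 5.** *Let Assumptions 1, 2, 3 hold. Suppose that $\|y-y^*\|\le R(E_0/E)^c$ for some $R,c>0$, and put $\kappa=1/(1+2c)$. Then
$$E(t)\le E_0\Big(1+\frac{(1-l)E_0\,t}{R^2}\Big)^{-\kappa},\qquad\|x(t)\|=O(t^{(1-\kappa)/2}).$$*

*Proof.* By (3), $-\dot E\ge(1-l)E^2/\|y-y^*\|^2$. Hence $\frac d{dt}(E_0/E)^{1+2c}\ge(1-l)E_0/R^2$, which gives the first bound. The Cauchy–Schwarz inequality and (3) give $\int_t^{2t}\|\dot x\|\le(tE(t)/(1-l))^{1/2}$. Summing over dyadic intervals gives the second. ∎

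**Theorem 6.** *Let Assumptions 1, 2, 3 hold, and put $\kappa=\sqrt{1-l^2}$. For every trajectory with $E_0>0$ and every equilibrium $x^*$,
$$E(t)\le E_0\Big(1+\frac{(1-l)E_0\,t}{9\|x_0-x^*\|^2}\Big)^{-\kappa},\qquad\|x(t)\|=O(t^{(1-\kappa)/2}).$$*

*Proof.* Let $X=x-x^*$ and $Y=y-y^*$. We use a rescaled form of Minty's variables [10]:
$$p=\kappa X+Y,\qquad q=\kappa X-Y,\qquad\theta^2=\frac{1-\kappa}{1+\kappa}.$$
The inequality $\|X-Y\|\le l\|X\|$ reads $\kappa^2\|X\|^2+\|Y\|^2\le2\langle X,Y\rangle$, which is equivalent to $\|q\|\le\theta\|p\|$. In the same way, $\|\dot q\|\le\theta\|\dot p\|$. Now (3) becomes
$$4\kappa E\le\langle\dot p+\dot q,q-p\rangle,\qquad-4\kappa\dot E=\|\dot p\|^2-\|\dot q\|^2\ge(1-\theta^2)\|\dot p\|^2.\tag{4}$$

We claim that any vectors with $\|q\|\le\theta\|p\|$ and $\|q'\|\le\theta\|p'\|$ satisfy
$$\langle p,p'\rangle\,\langle p'+q',q-p\rangle\le\theta^2\|p\|^2\|p'\|^2.\tag{5}$$
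By homogeneity, take $\|p\|=\|p'\|=1$, and put $s=\langle p,p'\rangle$. Expanding gives
$$\begin{aligned}&\|q\|^2+\|q'\|^2-2s\langle p'+q',q-p\rangle\\&\qquad=\|q-s(p'+q')\|^2+(1-s^2)\|q'\|^2+2s\langle q',p-sp'\rangle+s^2.\end{aligned}$$
Since $\|p-sp'\|^2=1-s^2$, the last three terms add up to at least $(\sqrt{1-s^2}\,\|q'\|-|s|)^2\ge0$. This proves (5).

Put $c=\theta^2/(1-\theta^2)=(1-\kappa)/(2\kappa)$. Then
$$E\langle p,\dot p\rangle\le-c\|p\|^2\dot E.$$
This is trivial if $\langle p,\dot p\rangle\le0$, and otherwise it follows from (4) and (5). Thus $\|p\|E^c$ is nonincreasing. Finally, $\|Y\|\le\|p\|$ because $\langle X,Y\rangle\ge0$, and $\|p(0)\|\le3\|x_0-x^*\|$. Lemma 5 applies with $1+2c=1/\kappa$. ∎

For linear $v$, the estimate can be expressed through the essential norm alone, so that compact skew parts cost nothing in the exponent.

**Theorem 7.** *Let Assumptions 1, 2, 3 hold with $v$ linear, and let $0<\kappa<(1+\beta(v)^2)^{-1/2}$. Every trajectory satisfies $E(t)=O(t^{-\kappa})$ and $\|x(t)\|=O(t^{(1-\kappa)/2})$.*

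*Proof.* After a translation, $0$ is an equilibrium. Put $\Psi(\xi)=\phi(W\xi)-\min_C\phi$ if $W\xi\in C$, and $\Psi(\xi)=+\infty$ otherwise. The set
$$Z=\{z:\Psi(rz)=0\ \ \forall r\ge0\}$$
is a closed convex cone of equilibria. By (3),
$$\dot E=-|\dot x|^2,\qquad E\le a(\dot x,z-x)\quad\forall z\in Z.\tag{6}$$
Let $c=(1-\kappa)/(2\kappa)$. Choose a finite-rank orthogonal projection $\pi_0$ and $\varepsilon\in(0,1)$ such that, with $\beta=|B(\mathrm{Id}-\pi_0)|$,
$$c_\beta+3A\varepsilon\le c,\qquad\text{where } c_\beta:=\max_{0\le s\le1}s\big(\beta\sqrt{1-s^2}-s\big)=\frac{\sqrt{1+\beta^2}-1}2.$$

*Step 1: far from the origin, finite-dimensional components of $x$ are close to $Z$ on average.* Let $H_0$ be the closed linear span of the trajectory, which is separable. The set $\Omega=\{z\in Z\cap H_0:|z|\le1\}$ is weakly compact. If $|x(t_n)|\to\infty$ and $x(t_n)/|x(t_n)|\rightharpoonup z$, then $z\in\Omega$. Indeed, convexity and weak lower semicontinuity give $\Psi(rz)\le\liminf rE_0/|x(t_n)|=0$.

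Choose finite-rank orthogonal projections $\pi_j\ge\pi_0$ that converge pointwise to the identity on $H_0$. The functions $\delta_j(z)=\operatorname{dist}(\pi_jz,Z)$, with distance taken in $|\cdot|$, are weakly continuous. On $\Omega$ they are bounded by $1$ and tend to $0$ pointwise. By dominated convergence they tend to $0$ weakly in the space of continuous functions on $\Omega$. Mazur's lemma gives a finite convex combination with $\sum\alpha_j\delta_j<\varepsilon^2$ on $\Omega$. By weak compactness and the preceding paragraph, there is $R_0>|x_0|$ such that
$$\sum\alpha_j\,\delta_j\big(x(t)/|x(t)|\big)\le\varepsilon^2\qquad\text{whenever }|x(t)|\ge R_0.\tag{7}$$

*Step 2: a Lyapunov function.* At such times, write $\delta_j$ for $\delta_j(x/|x|)$ and set
$$r_j=x-\pi_jx,\quad N_j=(|r_j|^2+\varepsilon^2|x|^2)^{1/2},\quad s_j=\frac{(\dot x|r_j)}{|\dot x|N_j},\quad u_j=\frac E{|\dot x|N_j}.$$
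Then $\dot N_j\le|\dot x|(s_j+\varepsilon)$. Since $Br_j\perp r_j$ and $|Br_j|\le\beta|r_j|$, we have
$$|(\dot x|Br_j)|\le\beta|\dot x|N_j\sqrt{1-s_j^2}.$$
Apply (6) with the point $z\in Z$ nearest to $\pi_jx$. As $|z-\pi_jx|=|x|\delta_j\le N_j\delta_j/\varepsilon$, we get
$$0\le u_j\le\beta\sqrt{1-s_j^2}-s_j+A\delta_j/\varepsilon.$$
Consequently $u_js_j\le c_\beta+A\delta_j/\varepsilon$ and $u_j\varepsilon\le A\varepsilon+A\delta_j/\varepsilon$. For $N=\prod N_j^{\alpha_j}$, (6) and (7) now yield
$$\frac d{dt}\log N\le\frac{|\dot x|^2}E\sum\alpha_ju_j(s_j+\varepsilon)\le(c_\beta+3A\varepsilon)\frac{|\dot x|^2}E\le-c\frac d{dt}\log E.$$
Thus $NE^c$ is nonincreasing on every interval where $|x|\ge R_0$. Since $\varepsilon|x|\le N\le2|x|$, it follows that $|x|E^c\le2R_0E_0^c/\varepsilon$ at all times. Lemma 5 completes the proof. ∎

## 4 Construction of Nonconvergent Trajectories

In this section $v$ is linear and $\|v\|<1$. We first draw a curve and then fit a convex function to it. Durand-Cartagena and Lemenant [7] used this approach for self-contracted curves in the symmetric, finite-dimensional setting. Curve parameters are denoted by $s$ and $\tau$, and we always write $u=\tau-s$.

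**Definition 2.** A $C^2$ curve $z:[\tau_0,\infty)\to H$, with $\tau_0\ge0$, is *regular* if $\gamma:=|z'|^2>0$ and $|z''|\le M|z'|$ for some $M>0$. For $\lambda>0$, a regular curve is *$\lambda$-admissible* if $\inf_\tau\gamma(\tau)e^{\lambda\tau}>0$ and, for all $s,\tau\ge\tau_0$,
$$a\big(z'(s),z(\tau)-z(s)\big)\ge\gamma(s)\frac{1-e^{-\lambda u}}\lambda,\qquad a\big(z'(s),-z(s)\big)\ge\frac{\gamma(s)}\lambda.\tag{8}$$

**Lemma 8.** *Suppose that $X\oplus\mathbb R$ embeds and that $z$ is a $\lambda_0$-admissible curve in the image of $X$. Let $\lambda>\lambda_0$. There are $C$ and $f$ satisfying Assumptions 1, 2, 3, with equilibrium $0$, and a trajectory such that
$$x(t)-z(\tau(t))\to0,\qquad E(t)=e^{-\lambda\tau(t)},\qquad\frac{dt}{d\tau}\asymp\gamma(\tau)e^{\lambda\tau}.$$
Here $\tau:[0,\infty)\to[\tau_0,\infty)$ is an increasing bijection. One can require either that $C=H$ or that $f$ be constant.*

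*Proof.* Put $g(\tau)=e^{-\lambda\tau}$, $\mu=\lambda g/\gamma$ and $G=-\mu z'$. We prescribe the value $g(\tau)$ and the gradient $G(\tau)$ at $Wz(\tau)$, and the value and gradient $0$ at the origin. These points are distinct by (8). The same inequalities give
$$\begin{aligned}g(\tau)-g(s)-\langle G(s),Wz(\tau)-Wz(s)\rangle&\ge\lambda g(s)\int_0^u(e^{-\lambda_0r}-e^{-\lambda r})\,dr\\&\ge\varepsilon\min(u^2,1)\max(g(s),g(\tau))\end{aligned}$$
for some $\varepsilon>0$. To see the last step, note that the integral is positive for $u\neq0$ and of order $u^2$ near $0$. It has a positive limit at $+\infty$ and is of order $e^{-\lambda u}$ at $-\infty$.

On the other hand, $|G|^2=\lambda^2g^2/\gamma=O(g)$ and $|G'|\le(\lambda+3M)|G|$. Hence
$$\|G(\tau)-G(s)\|^2=O\big(\min(u^2,1)\max(g(s),g(\tau))\big).$$
For the two ordered pairs formed by $Wz(s)$ and the origin, the left side in Theorem 2 is at least $\min(1,\lambda/\lambda_0-1)\,g(s)$, while $\|G(s)\|^2=O(g(s))$. Theorem 2 therefore provides a convex $\phi$ with Lipschitz gradient and the prescribed data. In particular $\phi\ge\phi(0)=0$.

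*The case $C=H$.* Define time by $dt/d\tau=1/\mu$, which is bounded below by a positive constant. Then $x(t)=z(\tau(t))$ satisfies $\dot x=-G=-\nabla\phi(Wx)$.

*The case of a constant force.* Identify $X$ with its image, and let $\mathbf e$ be the unit vector of the summand $\mathbb R$. Take
$$f\equiv\mathbf e,\qquad C=\{W(\xi+r\mathbf e):\xi\in X,\ r\ge\phi(W\xi)\}.$$
The potential is now $\langle\mathbf e,\cdot\rangle$. It equals $r$ at $W(\xi+r\mathbf e)$, so it is minimized on $C$ at $0$. Put $x=z+g\mathbf e$. For every point of $C$,
$$\langle G-\mathbf e,W(\xi+r\mathbf e)-Wx\rangle=\langle G,W\xi-Wz\rangle-(r-g)\le0.$$
Thus $G-\mathbf e\in\mathrm N_C(Wx)$. Define time by $dt/d\tau=(1+|G|^2)/\mu\asymp1/\mu$. Since $\mu g'=-|G|^2$,
$$\dot x+\mathbf e=-\frac{G-\mathbf e}{1+|G|^2}\in-\mathrm N_C(Wx),$$
which is (1). ∎

When the value of $\lambda$ does not matter, a simpler condition suffices. For $u\ge0$, write $\bar u=\min(u,1)$.

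**Lemma 9.** *Let $z$ be regular. Suppose that for some $\varepsilon>0$ and all $\tau\ge s\ge\tau_0$,
$$a\big(z'(s),z(\tau)-z(s)\big)\ge\varepsilon\gamma(s)\bar u,\qquad a\big(z'(s),-z(s)\big)\ge\varepsilon\gamma(s).$$
Then $z$ is $\lambda$-admissible for all large $\lambda$.*

*Proof.* Gronwall's inequality gives $\inf\gamma(\tau)e^{2M\tau}>0$ and $|z'(\tau)-z'(s)|\le(e^{M|u|}-1)|z'(s)|$. With $M'=AM$, it follows that
$$|a(z'(s),z'(\tau))-\gamma(s)|\le(e^{M'|u|}-1)\gamma(s).$$
Choose $u_0\in(0,1]$ such that $2-e^{M'u}\ge e^{-2M'u}$ on $[0,u_0]$, and let $\lambda\ge2M'$. Then $a(z'(s),z'(\tau))$ is at most $\gamma(s)e^{-\lambda u}$ for $u\le0$, and at least $\gamma(s)e^{-\lambda u}$ for $0\le u\le u_0$. Integration gives the first inequality of (8) for $u\le u_0$. The remaining cases follow from the hypothesis once $\lambda\ge1/(\varepsilon u_0)$. ∎

### 4.1 The case of a noncompact skew part

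**Theorem 10.** *Let $v$ be linear with $\|v\|<1$, and let $(1+\beta(v)^2/2)^{-1/2}<\kappa<1$. There are $C$ and $f$ satisfying Assumptions 1, 2, 3, and a trajectory with
$$E(t)\asymp t^{-\kappa},\qquad\|x(t)\|\asymp t^{(1-\kappa)/2}\qquad(t\to\infty).$$
One can require either that $C=H$ or that $f$ be constant.*

*Proof.* Choose $0<\beta<\beta(v)$ with $1/\kappa<\sqrt{1+\beta^2/2}$. By Lemma 3(ii) we may work in $\mathcal K_\beta$, where $\mathcal K=L^2((0,\infty),e^{-r}dr;\mathbb C)$. For $0<b<\beta$, define
$$z(\tau)(r)=e^{(b+ir)\tau}\quad(\tau\ge0),\qquad\lambda_0=\frac{b^2+2}{\beta-b}.$$
Then $|z(\tau)|=e^{b\tau}$ and $\gamma(\tau)=(b^2+2)e^{2b\tau}$. The ratio $|z''|/|z'|$ is constant, so $z$ is regular. Direct integration gives
$$a(z'(s),z(\tau))=e^{b(s+\tau)}\operatorname{Re}\Big[(1-i\beta)\Big(\frac b{1-iu}-\frac i{(1-iu)^2}\Big)\Big]=-\frac{e^{2bs+bu}P(u)}{(1+u^2)^2},$$
where
$$P(u)=L(u)-(\beta+b)u^2-b\beta u^3,\qquad L(u)=\beta-b-(2+b\beta)u.$$
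At $u=0$ this is the second inequality of (8), with equality.

We have $P\le L$ for $u\ge0$. For $u<0$ we have $L\ge b\beta|u|$, hence $P\le(1+u^2)L$. Since $L(u)=(\beta-b)(1-(\lambda_0+b)u)$, in both cases
$$\frac{P(u)}{(1+u^2)^2}\le\max(L(u),0)\le(\beta-b)e^{-(\lambda_0+b)u}.$$
Thus $a(z'(s),z(\tau))\ge-\gamma(s)e^{-\lambda_0u}/\lambda_0$, and $z$ is $\lambda_0$-admissible.

It remains to choose $b$. Writing $b=\sqrt2\tan\vartheta$, we find
$$1+\frac{2b}{\lambda_0}=\cos2\vartheta+\frac\beta{\sqrt2}\sin2\vartheta.$$
This equals $\sqrt{1+\beta^2/2}$ for some $b\in(0,\beta)$. For that $b$, there is $\lambda>\lambda_0$ with $1+2b/\lambda=1/\kappa$. Lemma 8 gives a trajectory with $t\asymp e^{(\lambda+2b)\tau}$, $E=e^{-\lambda\tau}$ and $\|x\|\asymp e^{b\tau}$ for large $t$. These are the stated rates. ∎

### 4.2 The case of an arbitrary nonzero skew part

A single plane on which $a$ is not symmetric is enough to destroy convergence. In that plane the curve will follow a shrinking spiral that sweeps out infinite area. A second component, which keeps moving into new dimensions, makes the spiral compatible with convexity. The swept area then compensates for a slow drift in a third direction.

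**Theorem 11.** *Let $\dim H=\infty$, and let $v$ be linear with $\|v\|<1$. The following statements are equivalent, where (ii)–(vi) are required for all $C$ and $f$ satisfying Assumptions 1, 2, 3.*

*(i) $v$ is symmetric.*

*(ii) Every trajectory converges weakly.*

*(iii) Every trajectory is bounded.*

*(iv) Every relatively compact trajectory converges.*

*(v) Every equilibrium is Lyapunov stable.*

*(vi) Every trajectory satisfies $\int_0^\infty E\,dt<\infty$.*

*The equivalence remains true if one allows only $C=H$, or only constant forces.*

*Proof.* Suppose that (i) holds. Then $a=(\cdot|\cdot)$, and (1) is the subgradient flow, for this inner product, of $\phi\circ W$ restricted to $W^{-1}C$. Theorem 1 gives (ii) and (iv). By (3), $\frac d{dt}\frac12|x-x^*|^2\le-E$, which gives (iii), (v) and (vi).

Now suppose that $v\ne v^*$. By Lemma 3(i) we may work in $X=\mathbb C_\beta\oplus L^2(0,\infty)\oplus\mathbb R$ with $\beta>0$. Below, $\tau\ge s\ge\tau_0$, where $\tau_0$ is sufficiently large. The constants do not depend on $\tau_0$.

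*Step 1: the component in $L^2$.* We smooth and normalize the classical helix $\tau\mapsto\mathbf 1_{[0,\tau]}$ (see [12]). Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put
$$\omega(\tau)=\chi(\tau+\tau_*-\cdot)\in L^2(0,\infty),\qquad\tau_*=1-\int_0^1\chi^2.$$
Then $|\omega(\tau)|^2=\tau$, and $|\omega'|$ and $|\omega''|$ are constant. Let
$$\psi(u)=\int_0^1\chi'(r)\chi(r+u)\,dr-\tfrac12.$$
This function is nondecreasing, with $\psi(0)=0$, $\psi'(0)>0$ and $\psi=-\frac12$ on $(-\infty,-1]$. Hence, for some $c_1>0$,
$$(\omega'(s)|\omega(\tau))=\tfrac12+\psi(u)\ge\tfrac12+2c_1\bar u,$$
$$(\omega(s)|\omega(\tau))=s+\int_0^u\big(\tfrac12+\psi(-r)\big)dr\le s+\tfrac12\bar u.$$
The curve $\nu(\tau)=\omega(\tau)/\sqrt\tau$ lies on the unit sphere. Therefore $(\nu'|\nu)=0$, and
$$(\nu'(s)|\nu(\tau)-\nu(s))=\frac1{\sqrt{s\tau}}\Big[(\omega'(s)|\omega(\tau))-\frac{(\omega(s)|\omega(\tau))}{2s}\Big]\ge\frac{c_1\bar u}{\sqrt{s\tau}}.\tag{9}$$

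*Step 2: the spiral.* Let $\zeta(\tau)=\delta\tau^{-1/2}e^{i\tau}\in\mathbb C_\beta$, where $\delta^2=c_1/(4+5\beta)$. With $m=(i+\frac1{2s})(1-i\beta)$, we have
$$a(\zeta'(s),\zeta(\tau))=-\frac{\delta^2\operatorname{Re}(me^{iu})}{\sqrt{s\tau}},\qquad\operatorname{Re}m\ge\beta,\qquad|m|\le2(1+\beta).$$
Since $|1-e^{iu}|\le2\bar u$,
$$a(\zeta'(s),\zeta(\tau)-\zeta(s))\ge\delta^2\beta\Big(\frac1s-\frac1{\sqrt{s\tau}}\Big)-\frac{4(1+\beta)\delta^2\bar u}{\sqrt{s\tau}}.$$
Put $z_1=(\zeta,\nu)$ and $c_2=\delta^2\beta$. Adding (9), and also evaluating $a(\zeta'(s),\zeta(s))$, we obtain
$$a(z_1'(s),z_1(\tau)-z_1(s))\ge\frac{c_2\bar u}s,\qquad a(z_1'(s),-z_1(s))\ge\frac{c_2}s.\tag{10}$$
Moreover $|z_1|=O(1)$, $|z_1'|\asymp\tau^{-1/2}$ and $|z_1''|=O(\tau^{-1/2})$.

*Step 3: damping.* Let $z_2=z_1/\sqrt{\log\tau}$, which tends to $0$. Put $\Lambda=\sqrt{\log s/\log\tau}\in(0,1]$ and $d=\Lambda z_1(\tau)-z_1(s)$. The vector $d$ is a convex combination of $z_1(\tau)-z_1(s)$ and $-z_1(s)$, and $|d|=O(\bar u)$. By (10), for large $\tau_0$,
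$$a(z_2'(s),z_2(\tau)-z_2(s))=\frac1{\log s}\Big[a(z_1'(s),d)-\frac{a(z_1(s),d)}{2s\log s}\Big]\ge\frac{c_2\bar u}{2s\log s}.$$
The same computation with $d=-z_1(s)$ gives $a(z_2'(s),-z_2(s))\ge c_2/(s\log s)$.

*Step 4: the drift.* Let $\varepsilon^2=c_2/8$, and let $\eta$ be one of the functions
$$\eta(\tau)=\varepsilon\sqrt{\log\log\tau}\qquad\text{or}\qquad\eta(\tau)=\varepsilon\sin(\log\log\tau).$$
In both cases,
$$\eta'(s)(\eta(\tau)-\eta(s))\ge-\frac{2\varepsilon^2\bar u}{s\log s},\qquad\eta'(s)\eta(s)\le\frac{\varepsilon^2}{s\log s}.$$
The curve $z=(z_2,\eta)$ therefore satisfies
$$a(z'(s),z(\tau)-z(s))\ge\frac{c_2\bar u}{4s\log s},\qquad a(z'(s),-z(s))\ge\frac{c_2}{4s\log s}.$$
The estimates following (10) show that $z$ is regular, with $\gamma(\tau)\asymp1/(\tau\log\tau)$. Lemmas 9 and 8 yield a trajectory, with $C=H$ or with a constant force, such that
$$x(t)-\big(0,0,\eta(\tau(t))\big)\to0\quad\text{strongly}.$$

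With the first choice of $\eta$, $\|x(t)\|\to\infty$, so (iii) fails. With the second, the trajectory is relatively compact and its cluster set is a nondegenerate segment, so (ii) and (iv) fail. It comes arbitrarily close to the equilibrium $0$ and then moves a fixed distance away, so (v) fails. Finally, $E\,dt/d\tau\asymp\gamma(\tau)$, which is not integrable, so (vi) fails. ∎

## 5 Application

The case $C=H$ concerns preconditioned gradient flows. If $W$ is a bounded coercive linear operator, then $v=\mathrm{Id}-hW$ is a contraction for small $h>0$. The variable $y=hWx$ turns (1) into $\dot y=-hW\nabla\phi(y)$. After rescaling time, Theorem 11 gives the following.

**Corollary 12.** *Let $W$ be a bounded coercive linear operator on an infinite-dimensional Hilbert space. If $W\neq W^*$, there is a convex function $\phi$, with Lipschitz gradient and with a minimizer, for which $\dot y=-W\nabla\phi(y)$ has a solution tending to infinity. For another such function, there is a relatively compact solution that does not converge.*

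**Remark 2.** Under our assumptions, the iteration
$$x_{n+1}=(\mathrm{Id}-v)^{-1}\operatorname{proj}_C\big(x_n-v(x_n)-hf(x_n)\big)$$
proposed in [1] is the projected gradient method for $\phi$ in the variable $y_n=x_n-v(x_n)$. For linear $v$ and small $h$, it therefore converges weakly, with energy gap $O(1/n)$. In particular, it converges on all the problems of Section 4, where the sweeping process does not.

## 6 Examples

**Example 1.** On $\ell^2(\mathbb N)$, let $v(x)=l(-x_2,x_1,0,0,\dots)$. By Theorem 7, $E(t)=O(t^{-\kappa})$ for all $\kappa<1$. Yet properties (ii)–(vi) of Theorem 11 all fail, however small $l>0$ is. The same holds for the Volterra operator $v(x)(r)=\int_0^rx$ on $L^2(0,1)$, which is a compact nonsymmetric contraction.

**Example 2.** On $\ell^2(\mathbb Z)$, let $v$ be $l$ times the shift. Then $B$ commutes with translations and has a Fourier symbol of modulus $l|\sin\vartheta|/(1-l\cos\vartheta)$. Its essential norm equals its norm, so $\beta(v)=l/\sqrt{1-l^2}$.

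Let $\kappa^*(l)$ be the supremum of the exponents $\kappa$ such that $E(t)=O(t^{-\kappa})$ for all trajectories under Assumptions 1, 2, 3. Theorems 6 and 10 give
$$\sqrt{1-l^2}\ \le\ \kappa^*(l)\ \le\ \sqrt{\frac{1-l^2}{1-l^2/2}}.$$
Hence $1-\kappa^*(l)\asymp l^2$ as $l\to0$, and $\kappa^*(l)\asymp\sqrt{1-l}$ as $l\to1$.

## 7 Conclusions

For constant forces and convex potentials, the condition $l<1$ guarantees polynomial decay of the energy, but it does not guarantee that the point comes to rest. For linear $v$ in infinite dimension, convergence of all trajectories is equivalent to the symmetry assumed in [1]. The worst-case decay exponent equals $1$ exactly when the skew part is compact.

The bounds on $\kappa^*(l)$ have the right order at both ends of $(0,1)$, but we have not determined its exact value. We also do not know whether, for nonlinear $v$ in infinite dimension, stability of all equilibria forces $v$ to be a gradient.

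## References

[1] S. Adly, M. G. Cojocaru, B. K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, arXiv:2311.13092 (2023).

[2] F. Alvarez, J. Bolte, O. Brahic, Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.* 43 (2004).

[3] D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, *J. Math. Anal. Appl.* 446 (2017).

[4] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* 28 (1978).

[5] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.* 18 (1975).

[6] A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier* 67 (2017).

[7] E. Durand-Cartagena, A. Lemenant, Self-contracted curves are gradient flows of convex functions, *Proc. Amer. Math. Soc.* 147 (2019).

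[8] M. Kunze, M. D. P. Monteiro Marques, On parabolic quasi-variational inequalities and state-dependent sweeping processes, *Topol. Methods Nonlinear Anal.* 12 (1998).

[9] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991).

[10] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[11] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* 26 (1977).

[12] J. von Neumann, I. J. Schoenberg, Fourier integrals and metric geometry, *Trans. Amer. Math. Soc.* 50 (1941).

[13] R. A. DeVore, V. N. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.* 5 (1996).
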